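# ALMOST ALL NONDETERMINISTIC AUTOMATA ARE PROPERLY LEARNABLE FROM MULTIPLICITY QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavior of a nondeterministic finite automaton (NFA) assigns to each string its number of accepting paths. Behaviors are learnable in polynomial time, but the known algorithms return matrices with negative or fractional entries rather than an NFA. We ask whether an NFA can be obtained when the target is typical, and show that it can. Over any fixed alphabet of at least two letters, for all but an exponentially small fraction of the $n$-state NFAs, an NFA with exactly the same behavior is computable in polynomial time from $O(n^2)$ nonadaptive multiplicity queries. This follows from a worst-case result: rapidly mixing NFAs are learnable in polynomial time from multiplicity and equivalence queries, with every hypothesis an NFA. The class contains automata built from regular expanders and, with high probability, any automaton to which a small constant fraction of the missing edges has been added at random.

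**Key words.** proper learning, multiplicity queries, equivalence queries, nondeterministic automata, random automata, positive realization

**AMS subject classifications.** 68Q32, 68Q45, 68Q70, 15B48

## 1. Introduction.

Angluin's algorithm [1] learns a deterministic automaton from membership and equivalence queries, and its hypotheses are again deterministic automata. Bergadano and Varricchio [4] extended the method to behaviors of NFAs by using *multiplicity queries*, which return the number of accepting paths for a string. They pointed out [4, §6] that this does not give proper learning, since their hypothesis is an automaton with rational multiplicities. The same holds for the later algorithm of Beimel et al. [3].

Denominators can now be avoided. Van Heerdt et al. [10] learn automata over principal ideal domains, and Buna-Marginean et al. [7] do so in polynomial time over the integers. Signs are a more serious obstacle. The table method need not terminate over the natural numbers [10], and its limits over semirings are studied in [8]. A recent algorithm for semirings leaves the construction of hypotheses to an SMT solver [9]. Finding a smallest NFA with a given behavior is NP-hard, as it includes finding a smallest unambiguous automaton equivalent to a deterministic one [11].

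Signs have also been studied apart from learning. Soittola [16] characterized the one-letter series that have representations over the natural numbers. Lind [12] constructed nonnegative integer matrices with a prescribed dominant eigenvalue from lattice points near its eigenline. Vidyasagar [19] obtained nonnegative real representations of stochastic processes under mixing assumptions. These are existence theorems, and they give no polynomial bound on the size of the representation.

We consider a question that does not seem to have been asked: can the path counts of a *typical* NFA be turned back into an NFA efficiently? The answer is positive. We give a proper learning algorithm for every target whose transition matrices become nearly of rank one after logarithmically many letters. This covers expanders, random automata with at least a sufficiently large logarithmic degree, and random perturbations of arbitrary automata. For almost all NFAs, equivalence queries are unnecessary and strings of logarithmic length suffice, in analogy with the results of Trakhtenbrot and Barzdin [17] for deterministic automata. To our knowledge, no polynomial-time proper algorithm was known for any class containing a nonvanishing fraction of all NFAs.

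As in [12], the states we construct are lattice points close to a dominant direction. The difficulty is to find polynomially many such points without knowing the target's positive cone or a short basis of the lattice. We combine the exchange step for barycentric spanners [2] with binary expansions modulo a sublattice. When the construction fails, the failure yields a counterexample to the current guess.

## 2. Mixing automata.

Let $A$ be a finite alphabet. A *$\mathbb Q$-set* is a map $X:A^*\to\mathbb Q$. As in [4], its value at $v$ is written $(X,v)$, and $X_u$ is defined by $(X_u,v)=(X,uv)$.

A *$\mathbb Q$-automaton* consists of a row vector $\lambda$, a morphism $\mu$ from $A^*$ to square matrices, and a column vector $\gamma$, all rational. Its *behavior* is $v\mapsto\lambda\mu(v)\gamma$. It is an *$\mathbb N$-automaton* if the entries of $\lambda$, $\gamma$ and the $\mu(a)$, $a\in A$, are natural numbers, written in binary. It is an *NFA* if they are all $0$ or $1$.

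Throughout, the target is an NFA $(\lambda,\mu,\gamma)$ with $n\ge2$ states and behavior $S$, so that $(S,v)\le n^{|v|+1}$. A multiplicity query returns $(S,v)$. A *proper equivalence query* submits an NFA; the oracle either confirms that its behavior is $S$ or returns a string on which the behaviors differ.

DEFINITION 2.1. *The spread and the diameter of a matrix $P$ with positive entries are*
$$\operatorname{sp}(P)=\frac{\max P_{il}}{\min P_{il}},\qquad \Delta(P)=\max_{i,i',l,l'}\ln\frac{P_{il}P_{i'l'}}{P_{il'}P_{i'l}}.$$

For positive matrices we have
$$\Delta(PP')\le\Delta(P)\tanh\frac{\Delta(P')}4,\qquad \operatorname{sp}(P_1\cdots P_j)\le\operatorname{sp}(P_1)\operatorname{sp}(P_j).\tag{1}$$
The first inequality is Birkhoff's contraction theorem [6], [15]. For the second, changing the row index multiplies an entry of the product by at most $\operatorname{sp}(P_1)$, and changing the column index multiplies it by at most $\operatorname{sp}(P_j)$.

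DEFINITION 2.2. *Let $\tau\le n$ and $b$ be positive integers. The NFA is $(\tau,b)$-mixing if $\lambda,\gamma\ne0$ and, for every $w\in A^\tau$, the matrix $\mu(w)$ is positive, with spread at most $n^b$ and diameter at most $1/n$.*

Until §5, the target is $(\tau,b)$-mixing and the learner knows $n$, $\tau$ and $b$. Put
$$\beta=n^{2b+2},\qquad L=j\tau,\qquad m^*=\beta n^{L+n},\qquad T=\lceil\log_2(n^nm^*)\rceil,$$
$$C=10n^5T^2,\qquad H=8\beta^2C,\qquad \delta=\frac1{4H^2},$$
where $j$ is the least positive integer for which $n^j\ge4\beta H^2$. Since $T\le(2b+4+j)n^2$, we have
$$4\beta H^2\le25600\,(2b+4+j)^4\,n^{10b+28}.$$
Hence $j$ is bounded in terms of $b$ alone.

Strings of length $L$ are called *blocks*, and $\rho_w=(S,w)$ for a block $w$. We write $\|y\|$ for the sum of the absolute values of the entries of $y$, and $\omega(v)$ for the largest entry of $\mu(v)\gamma$.

LEMMA 2.3. *For all blocks $w,w'$, strings $v$ and row vectors $y$:*

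(a) $4H^2\le\rho_w\le n^{L+1}$ *and* $\|\lambda\mu(w)\|\le\beta\rho_w$;

(b) $(S,ww')\ge\rho_w\rho_{w'}/\beta$;

(c) $1\le\omega(v)\le n^{|v|}$, $\ \omega(v)\le\beta(S,wv)/\rho_w$, *and* $\omega(w)\le\beta\rho_w$;

(d) $\bigl\|y\mu(w)-\rho_w^{-1}(y\mu(w)\gamma)\,\lambda\mu(w)\bigr\|\le\delta\rho_w\|y\|$.

*Proof.* Let $P=\mu(w)$ and let $x$ be its least entry. As $P$ is a product of $j$ positive integer matrices, $x\ge n^{j-1}\ge4H^2$. By (1), $\Delta(P)\le n^{-j}$ and every entry is at most $n^{2b}x$. The entries therefore sum to at most $\beta x$, and $x\le\rho_w\le\beta x$. This gives (a) and the last inequality of (c).

Every entry of $\lambda P$ is at least $x\ge\rho_w/\beta$, so $(S,wv)\ge(\rho_w/\beta)\|\mu(v)\gamma\|$. This gives (b) and the middle inequality of (c). No $\mu(a)$ has a zero column, because $\mu(a^\tau)$ is positive; hence $\omega(v)\ge1$. Counting paths gives $\omega(v)\le n^{|v|}$.

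It suffices to prove (d) when $y$ is the $i$th unit vector. The $l$th entry of the difference is then
$$\rho_w^{-1}\sum_{i',l'}\lambda_{i'}\gamma_{l'}\,(P_{il}P_{i'l'}-P_{il'}P_{i'l}).$$
Its absolute value is at most $(e^{\Delta(P)}-1)P_{il}\le2n^{-j}P_{il}$. Summing over $l$ gives at most $2n^{-j}n^{2b+1}\rho_w\le\beta n^{-j}\rho_w\le\delta\rho_w$. □

Let $B(v)$ be the least of the upper bounds on $\omega(v)$ supplied by (c), the last one being used only when $v$ is a block. The learner can compute $B(v)$ with multiplicity queries.

## 3. Weighted tables.

An observation table records rational linear dependencies. Here we need integer dependencies whose coefficients are under control. We work with a guess $R$ that need not equal $S$.

DEFINITION 3.1. *The behavior $R$ of a $\mathbb Q$-automaton is a prepared guess if it is integer-valued, agrees with $S$ on all strings of length at most $2L$, and comes with strings $u_1,\dots,u_r,v_1,\dots,v_r$ of length less than $n$, where $r\le n$, such that*

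- *the $R_{u_i}$ form a basis of the space $V$ spanned by all $R_u$;*
- *the map $X\mapsto((X,v_1),\dots,(X,v_r))$ is an isomorphism from $V$ to $\mathbb Q^r$.*

We identify $V$ with $\mathbb Q^r$. The integer combinations of the $R_u$ form a lattice $\Lambda\subseteq\mathbb Z^r$, closed under $X\mapsto X_u$. For $X\in\Lambda$ and a block $w$, define a quotient and a remainder by
$$q(X,w)=\lfloor(X,w)/\rho_w\rfloor,\qquad X^w=X_w-q(X,w)R_w\in\Lambda.\tag{2}$$
Also put $\kappa_w=\lfloor\rho_w/H^2\rfloor$. By Lemma 2.3(a), $\kappa_w\ge2\delta\rho_w>1$.

DEFINITION 3.2. *A pair $\langle X,m\rangle$ consists of $X\in\Lambda$ and an integer weight $m\ge4\beta H^2$. Its successors are the pairs $\langle X^w,\kappa_wm\rangle$, one for each block $w$. It is admissible if*
$$|(X,v)|\le mB(v)\quad\text{whenever } |v|\le L\text{ or }v\in\{v_1,\dots,v_r\}.$$

DEFINITION 3.3. *A weighted table is a finite set $G$ of pairs containing $\langle R_w,\beta\rho_w\rangle$ for every block $w$. It is admissible if its members and their successors are admissible. It is closed if every successor $\langle Z,m\rangle$ of a member has a decomposition*
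$$Z=\sum_ie_iY_i,\qquad e_i\in\mathbb Z,\quad\langle Y_i,m_i\rangle\in G,\quad\sum_i|e_i|m_i\le Cm.\tag{3}$$

The coefficients in (3) may be negative, but they are small enough to be absorbed by the dominant terms $R_w$.

THEOREM 3.4. *Given a closed admissible table and its decompositions* (3), *an $\mathbb N$-automaton with behavior $R$ can be constructed in time polynomial in the size of these data and of $R$, in $L$, and in $|A|^L$.*

*Proof.* Put $k(m)=\lceil m/H\rceil$. Let $\mathcal U$ consist of $R$, the $R_w$, and the $\mathbb Q$-sets
$$k(m)R_w\pm X^w,\qquad\langle X,m\rangle\in G,\quad w\in A^L.$$
All these are integer-valued. They are nonnegative on strings $v$ with $|v|<L$, since $R$ agrees with $S$ up to length $2L$ and
$$|(X^w,v)|\le\kappa_wmB(v)\le\frac{\beta m}{H^2}(S,wv)\le k(m)(R_w,v).$$

We claim that, for $U\in\mathcal U$ and any block $w'$, the $\mathbb Q$-set $U_{w'}$ is a combination of members of $\mathcal U$ with coefficients in $\mathbb N$. This is clear for $U=R$.

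For $U=R_w$, equation (2) gives
$$(R_w)_{w'}=\bigl[k(\beta\rho_w)R_{w'}+(R_w)^{w'}\bigr]+\bigl(q(R_w,w')-k(\beta\rho_w)\bigr)R_{w'}.\tag{4}$$
The bracket belongs to $\mathcal U$. By Lemma 2.3(a) and (b), the last coefficient is at least
$$\frac{\rho_w}{\beta}-\frac{\rho_w}{8\beta}-2\ge\frac{\rho_w}{2\beta}.$$

Finally, let $U=k(m)R_w\pm X^w$. By closure, $\pm X^w=\sum e_iY_i$ with all $e_i\neq0$ and $\sum|e_i|m_i\le C\kappa_wm$. For each term,
$$e_i(Y_i)_{w'}=|e_i|\bigl[k(m_i)R_{w'}+\operatorname{sgn}(e_i)Y_i^{w'}\bigr]+\bigl(e_iq(Y_i,w')-|e_i|k(m_i)\bigr)R_{w'}.\tag{5}$$
Again the bracket belongs to $\mathcal U$. Admissibility gives $|q(Y_i,w')|\le\beta m_i+1$, so the last coefficient is at least $-3\beta|e_i|m_i$. Add $k(m)$ times (4) to the sum of the equations (5). Outside the brackets, $R_{w'}$ receives an integer coefficient of at least
$$\frac{k(m)\rho_w}{2\beta}-3\beta C\kappa_wm\ \ge\ \frac{m\rho_w}{H}\Bigl(\frac1{2\beta}-\frac{3\beta C}{H}\Bigr)>0.$$
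This proves the claim.

The automaton has states $[U,v]$ with $U\in\mathcal U$ and $|v|<L$. Its only initial state is $[R,\epsilon]$, with multiplicity $1$. The final multiplicity of $[U,v]$ is $(U,v)$. On a letter $a$, the state $[U,v]$ leads to $[U,va]$ with multiplicity $1$ if $|va|<L$. If $|va|=L$, it leads to the states $[U',\epsilon]$ with the coefficients just found for $U_{va}$. Induction on the length of the input shows that the behavior from $[U,v]$ is $U_v$. □

## 4. The learning algorithm.

We use the version of the Bergadano–Varricchio algorithm given in [3]. It identifies $S$ from multiplicity queries and counterexamples, in time polynomial in $n$, $|A|$ and the length of the longest counterexample. It makes at most $n+1$ guesses, each a $\mathbb Q$-automaton of dimension at most $n$.

For each guess $R$, we shall either find a counterexample ourselves or construct an NFA with behavior $R$.

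### 4.1. Preparing a guess.

Compare $R$ with $S$ on all strings of length at most $2L$. Any disagreement, here or below, is a counterexample. If there is none, then $R\ne0$, and the standard minimization procedure [5] supplies strings $u_i,v_l$ as in Definition 3.1, with $u_1=v_1=\epsilon$.

Next compare $R$ and $S$ on all $u_iv_l$ and $u_iav_l$, $a\in A$. These values determine a representation of $R$. If they are correct, the binary size of this representation is polynomial in $n$ and $|A|$, independently of earlier counterexamples.

Integrality is tested as in [7]. Start with the list $u_1,\dots,u_r$, and consider the lattice generated by the $R_u$ for listed $u$. For every listed $u$ and letter $a$, examine $R_{ua}$. A fractional coordinate gives a counterexample $uav_l$. If $R_{ua}$ is integral but outside the lattice, add $ua$ to the list.

The index of the lattice in $\mathbb Z^r$ is initially at most $n^{2n^2}$, by Hadamard's inequality, and each addition at least halves it. When the process ends, the lattice contains every $R_u$. Since $v_1=\epsilon$, the guess is integer-valued.

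### 4.2. Closing a weighted table.

A *frame* consists of pairs $\langle F_1,m_1\rangle,\dots,\langle F_s,m_s\rangle$ with linearly independent $F_i$, together with a lattice $\Gamma\subseteq\Lambda$ of rank $s$ containing the $F_i$. It *covers* $\langle Z,m\rangle$ if
$$Z\in\Gamma\quad\text{and}\quad Z=\sum_i\alpha_iF_i\ \text{ with }\ |\alpha_i|m_i\le2m\text{ for all }i.$$

Let $\Gamma_0$ be the lattice generated by the $F_i$, let $N=[\Gamma:\Gamma_0]$, and choose a basis $E_1,\dots,E_s$ of $\Gamma$. For each $i$ and each $h\ge0$ with $2^h<N$, reduce $2^hE_i$ modulo $\Gamma_0$ so that its coordinates in the basis $F_1,\dots,F_s$ lie in $[0,1)$. The resulting vectors are the *digits* of the frame. Since $N\Gamma\subseteq\Gamma_0$, binary expansion expresses every element of $\Gamma$, modulo $\Gamma_0$, as a sum using each digit at most once.

Initially $G$ consists of the pairs $\langle R_w,\beta\rho_w\rangle$, and the frame is empty, with $\Gamma=\{0\}$. A queue holds the successors of the members of $G$ and the $r$ pairs $\langle R_{u_i},m^*\rangle$.

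While the queue is nonempty, remove a pair $\langle Z,m\rangle$ of least weight. If the frame does not cover it, perform the following *update*.

1. If $Z$ is outside the span of the $F_i$, append $\langle Z,m\rangle$ to the frame. Otherwise write $Z=\sum\alpha_iF_i$; if $|\alpha_i|m_i>2m$ for some $i$, replace one such $\langle F_i,m_i\rangle$ by $\langle Z,m\rangle$.
2. Replace $\Gamma$ by $\Gamma+\mathbb ZZ$.
3. Add to $G$ the pair $\langle Z,m\rangle$ and the pairs $\langle D,rm\rangle$ for all digits $D$ of the new frame. Put their successors in the queue.

The updated frame covers $\langle Z,m\rangle$. Every pair, including the initial ones, is tested for admissibility when it is created, and the procedure stops at the first failure.

LEMMA 4.1. *There are at most $3n^2T$ updates, and each frame has at most $4n^4T^2$ digits. If the queue becomes empty, $G$ is closed and admissible.*

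*Proof.* Pairs created during an update have weight at least $m$. Hence pairs leave the queue in nondecreasing order of weight. The rank $s$ can increase only while the current weight is at most $m^*$, since afterwards all $R_{u_i}$ belong to $\Gamma$.

Let $\nu$ be the $s$-dimensional volume of the parallelepiped spanned by the $F_i$. By admissibility, $F_i$ has Euclidean length at most $n^nm_i$. Thus we always have
$$\nu/(m_1\cdots m_s)\le n^{ns}\qquad\text{and}\qquad 1\le\det\Gamma\le\nu,$$
the lower bound because $\Gamma\subseteq\mathbb Z^r$. Immediately after the rank increases to $s$, we also have
$$\nu/(m_1\cdots m_s)\ge(m^*)^{-s}\qquad\text{and}\qquad\det\Gamma\le2^{sT}.$$

An update that preserves the rank replaces a pair, enlarges $\Gamma$, or does both. A replacement more than doubles $\nu/(m_1\cdots m_s)$, and an enlargement at least halves $\det\Gamma$. Each therefore happens at most $sT$ times at rank $s$. The number of updates is at most $\sum_{s=1}^r(1+2sT)\le3n^2T$.

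We have $m^*\le2^T$ and $r\kappa_w\le n^{L+2}\le2^T$. After $i$ updates, all weights in $G$ are therefore at most $2^{T(i+1)}$. It follows that
$$N\le\nu\le2^{nT(3n^2T+2)}\le2^{4n^3T^2},$$
which bounds the number of digits.

Consider a removed pair $\langle Z,m\rangle$ and the frame that covers it at the end of its iteration. The pairs of this frame belong to $G$ and have weights at most $m$. Its digits belong to $G$ with weights at most $rm$. Subtracting $d\le4n^4T^2$ digits from $Z$ leaves $\sum e_iF_i$, where the $e_i$ are integers and $|e_i|\le|\alpha_i|+d$. The total weight of this decomposition is at most
$$drm+\sum_i(|\alpha_i|+d)m_i\le2r(d+1)m\le Cm.$$
This proves closure. Admissibility has been tested. □

### 4.3. Finding a counterexample.

An inadmissible pair may be a combination of exponentially many $R_u$. Nevertheless, its failure can be traced to a single string.

LEMMA 4.2. *If the procedure of* §4.2 *creates an inadmissible pair, one can find a string having a factor on which $R$ and $S$ differ. The string consists of some $u_i$ or a block, then at most one block for each pair created, then one of the test strings of Definition* 3.2.

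*Proof.* For a block $w$, define the linear map
$$\Pi_wX=X_w-\frac{(X,w)}{\rho_w}R_w.$$
Given blocks $w_1,\dots,w_t$ and a test string $v$, put
$$\psi(X)=\frac{(\Pi_{w_t}\cdots\Pi_{w_1}X,\ v)}{B(v)\prod_{i=1}^t(\delta\rho_{w_i})}.\tag{6}$$
Say that $\psi$ *exposes* $\langle X,m\rangle$ if $|\psi(X)|>m$. The inadmissible pair is exposed by such a functional with $t=0$. We show how to pass from an exposed digit or successor to an exposed pair created earlier.

A digit $\langle D,rm\rangle$ has the form $D=\sum\alpha_iF_i$, with at most $r$ terms, $0\le\alpha_i<1$ and $m_i\le m$. If $\psi$ exposes it, then $\psi$ exposes some $\langle F_i,m_i\rangle$.

A successor $\langle X^w,\kappa_wm\rangle$ satisfies $X^w=\Pi_wX+\theta R_w$ with $0\le\theta<1$. Suppose that $\psi$ exposes it but does not expose $\langle R_w,\beta\rho_w\rangle$. Since $m\ge\beta/\delta$,
$$|\psi(\Pi_wX)|>\kappa_wm-\beta\rho_w\ge\delta\rho_wm.$$
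Thus the functional for $w,w_1,\dots,w_t$ and $v$ exposes $\langle X,m\rangle$.

We eventually reach an exposed initial pair $\langle R_u,m\rangle$, where $u$ is a block or some $u_i$. In both cases $\|\lambda\mu(u)\|\le m$.

By induction on $i$, the $\mathbb Q$-set $\Pi_{w_i}\cdots\Pi_{w_1}R_u$ is a combination of $R_{uw_1\cdots w_i}$ and the $R_{w_h\cdots w_i}$, $h\le i$. Its coefficients depend only on values of $R$ at factors of $uw_1\cdots w_i$. Hence, for $X=R_u$, the numerator of (6) depends only on values of $R$ at factors of $uw_1\cdots w_tv$.

Suppose that $R$ and $S$ agree on all these factors. Then the numerator is unchanged when $R$ is replaced by $S$ throughout. Applying Lemma 2.3(d) $t$ times shows that it equals $y\mu(v)\gamma$ for a vector $y$ with $\|y\|\le m\prod_i(\delta\rho_{w_i})$. Since $\omega(v)\le B(v)$, this gives $|\psi(R_u)|\le m$, a contradiction. □

### 4.4. Removing the multiplicities.

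The multiplicities in Theorem 3.4 may be exponentially large, so we cannot replace them by copies of states. Instead we spread them along the input, using a cyclic form of Lindley's queue recursion [13].

LEMMA 4.3. *Let $R$ be the behavior of an $\mathbb N$-automaton with $s$ states, and let $c\ge1$ be an integer. In time polynomial in $2^c$ and the binary size of the automaton, one can find either an NFA with behavior $R$, or a string $x$ with $|x|\le4cs^2$ and $(R,x)\ge2^{c(|x|+1)}$.*

*Proof.* Delete states that lie on no accepting path. The *exponents* of a multiplicity are the positions of the ones in its binary expansion. A *run* of length $\ell$ is an accepting path with a choice of exponents $h_0,\dots,h_{\ell+1}$ for its initial state, its edges and its final state. Then $(R,x)$ is the sum of $2^{\sum h_i}$ over the runs labeled $x$.

Call a run *heavy* if $\sum h_i\ge c(\ell+1)$. If a heavy run exists, there is one of length at most $4cs^2$. Indeed, if some simple cycle admits exponents whose sum exceeds $c$ times its length, repeat it $2cs$ times between shortest entry and exit paths. Otherwise, deleting cycles preserves heaviness. Dynamic programming therefore finds a heavy run if there is one, and we return its label.

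Suppose there is none. Any $t$ consecutive exponents of a run sum to less than $c(t+2s)$, since that part of the run can be completed with at most $2(s-1)$ further edges.

Define $\operatorname{step}(d,h)=(d+h-p,\ p)$, where $p=\min(c,d+h)$. The states of the NFA are the tuples $(z,d^*,d,p,i)$, where $z$ is an old state and
$$0\le d^*,d\le c(4s+1),\qquad0\le p\le c,\qquad1\le i\le2^p.$$

- The tuple is initial if $(d,p)=\operatorname{step}(d^*,h)$ for an exponent $h$ of the initial multiplicity of $z$.
- It has an $a$-edge to $(z',d^*,d',p',i')$ if $(d',p')=\operatorname{step}(d,h)$ for an exponent $h$ of the edge $(z,a,z')$.
- It is final if $d^*-d$ is an exponent of the final multiplicity of $z$.

The exponents can be recovered from the tuples, so each accepting path of the NFA determines a run. Conversely, a run and a value $d^*$ determine $(d_0,p_0),\dots,(d_\ell,p_\ell)$. Unwinding the recursion gives
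$$d_\ell+h_{\ell+1}=\max\Bigl(D,\ d^*+\sum_ih_i-c(\ell+1)\Bigr),$$
where
$$D=\max_{1\le i\le\ell+1}\bigl(h_i+\dots+h_{\ell+1}-c(\ell+1-i)\bigr).$$
The run is not heavy, so the final condition $d_\ell+h_{\ell+1}=d^*$ holds exactly when $d^*=D$. The bound on consecutive exponents gives $0\le D\le c(2s+1)$ and $d_t\le D+2cs$, so all values are in range.

For this $d^*$, telescoping gives $\sum p_t=\sum h_i$. The free choices of the last component thus produce exactly $2^{\sum h_i}$ accepting paths for the run. □

### 4.5. The algorithm and its complexity.

Simulate the learner of [3], and treat each guess $R$ as follows. Whenever a counterexample is found, return it to that learner and wait for its next guess.

1. Prepare $R$ as in §4.1.
2. Close a weighted table as in §4.2. On failure, query the factors of the string in Lemma 4.2.
3. Construct the $\mathbb N$-automaton of Theorem 3.4.
4. Apply Lemma 4.3 with $c=\lfloor\log_2n\rfloor+1$. A returned string $x$ is a counterexample, because $(R,x)>n^{|x|+1}$.
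5. Submit the resulting NFA as an equivalence query.

Fix $b$. Then $L=O(\tau)$, and the number of blocks is polynomial in $|A|^\tau$. By Lemma 4.1 and its proof, the number of pairs and the binary lengths of their weights and coordinates are polynomial in $n$ and $|A|^\tau$.

The lattice $\Gamma$ is generated by the vectors that caused updates. Its basis, the index $N$, membership tests and the decompositions (3) are computable from these vectors in polynomial time by Hermite normal form [14]. The remaining operations are rational linear algebra and the explicit constructions above.

After the representation of $R$ has been replaced in §4.1, no bound depends on earlier counterexamples. In particular, the counterexamples we generate have a common polynomial bound on their length. We have proved the main result.

THEOREM 4.4. *For each fixed $b$, the behavior of a $(\tau,b)$-mixing NFA with $n$ states can be identified exactly from multiplicity queries and at most $n+1$ proper equivalence queries. The algorithm is deterministic, and its time is polynomial in $n$, $|A|^\tau$ and the length of the longest counterexample received. Every hypothesis has size polynomial in $n$ and $|A|^\tau$.*

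## 5. Random automata and complete sets of strings.

Fix the alphabet and let $n$ be large. Call a family of NFAs *rapidly mixing* if its members are $(O(\log n),O(1))$-mixing. For such a family, Theorem 4.4 gives polynomial time.

THEOREM 5.1. *Fix $p>0$. Take any NFA with $\lambda,\gamma\ne0$, and add each missing edge independently with probability $p$. With probability $1-2^{-\Omega(n)}$, the result is $(O(\log n),1)$-mixing.*

*Proof.* For letters $a,a'$ and states $i,l$, the products $\mu(a)_{ih}\mu(a')_{hl}$ with $h\notin\{i,l\}$ are independent, and each has mean at least $p^2$. By Hoeffding's inequality and a union bound, with probability $1-2^{-\Omega(n)}$ all entries of all $\mu(aa')$ lie in $[p^2n/2,n]$.

Put $K=2/p^2$. These matrices have spread at most $K$ and diameter at most $2\ln K$. By (1), a product of $t$ of them has spread at most $K^2$ and diameter at most
$$2\ln K\,\Bigl(\frac{K-1}{K+1}\Bigr)^{t-1}.$$
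This is at most $1/n$ for some $t=O(\log n)$. □

Density is not necessary.

THEOREM 5.2. *Fix $\theta<1$ and $K\ge1$. Consider the NFAs with $\lambda,\gamma\neq0$ in which, for each letter $a$, there is $d_a>0$ such that all row and column sums of $\mu(a)$ lie in $[d_a,Kd_a]$ and the product of its two largest singular values is at most $\theta d_a^2$. This family is rapidly mixing.*

*Proof.* Choose $\tau=O(\log n)$ with $\eta=n^2\theta^\tau\le1/(8n)$. Let $P=\mu(a_1\cdots a_\tau)$ and $d=d_{a_1}\cdots d_{a_\tau}$. The row sums $r_i$ and column sums $c_l$ of $P$ lie in $[d,K^\tau d]$.

The matrix of $2\times2$ minors is multiplicative, and its operator norm is the product of the two largest singular values. Hence
$$|P_{il}P_{i'l'}-P_{il'}P_{i'l}|\le\theta^\tau d^2.$$
Let $\sigma$ be the sum of all entries of $P$. Summing over $i',l'$ gives $|\sigma P_{il}-r_ic_l|\le\eta r_ic_l$. Thus $P$ is positive, and
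$$\Delta(P)\le2\ln\frac{1+\eta}{1-\eta}\le\frac1n,\qquad\operatorname{sp}(P)\le2K^{2\tau}=n^{O(1)}.\qquad\square$$

In particular, it suffices that each $\mu(a)$ be $d$-regular with second singular value at most $\theta d$, even for constant $d$.

The theorem also applies when edges are independent with any common probability $p\ge c_0\log n/n$, for a large constant $c_0$. With probability $1-o(1)$, Chernoff's inequality puts all row and column sums in $[0.9np,1.1np]$. The matrix Bernstein inequality [18] puts $\mu(a)$ within $0.1np$ of its rank-one mean in operator norm. We may then take $d_a=0.9np$, $K=2$ and $\theta=1/2$.

For uniformly random NFAs, a fixed set of short strings is complete in the sense of [4]. This removes the equivalence queries.

THEOREM 5.3. *Let $|A|\ge2$. There is a deterministic polynomial-time algorithm that, given $n$, makes $O(n^2)$ nonadaptive multiplicity queries of length at most $2\log_2n+3$. For all but a $2^{-\Omega(n)}$ fraction of the NFAs on $\{1,\dots,n\}$, it outputs an NFA with exactly the target's behavior.*

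*Proof.* Choose the target uniformly. We may condition on nonzero values of $\lambda$ and $\gamma$. By Theorem 5.1, applied to the automaton without edges and $p=1/2$, the target is rapidly mixing with probability $1-2^{-\Omega(n)}$.

Fix distinct letters $a,a'$ and put $t=\lceil2n/3\rceil$. Define $u_1=\epsilon$, $u_{2i}=u_ia$ and $u_{2i+1}=u_ia'$ for $i\le t$. These strings have length at most $\log_2n+1$. Let $x_i$ be $\lambda\mu(u_i)$ modulo $2$.

Modulo $2$, the matrices $\mu(a)$ and $\mu(a')$ are independent uniform linear maps. Reveal their values on $x_1,x_2,\dots$ in order. As long as $x_i$ is outside the span of its predecessors, $x_{2i}$ and $x_{2i+1}$ are fresh independent uniform vectors. We can therefore couple $x_2,\dots,x_{2t+1}$ with independent uniform vectors $\xi_2,\dots,\xi_{2t+1}$, so that the two sequences coincide whenever $x_1,\xi_2,\dots,\xi_t$ are linearly independent.

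This condition fails with probability at most $2^{t-n}$. The $2t$ vectors $\xi_i$ lie in a common hyperplane with probability at most $2^{n-2t}$. Hence, with probability $1-O(2^{-n/3})$, the $\lambda\mu(u_i)$ span the whole space modulo $2$, and therefore over $\mathbb Q$. By symmetry, so do the $\mu(v_i)\gamma$, where $v_i$ is the reversal of $u_i$.

Query all $u_iv_l$ and all $u_i\,e\,v_l$ with $e\in A$. Choose $n$ row indices and $n$ column indices for which $W=((S,u_iv_l))$ is invertible, and put $W_e=((S,u_i\,e\,v_l))$ on the same indices. Then
$$\hat\lambda=((S,v_l))_l\,W^{-1},\qquad\hat\mu(e)=W_eW^{-1},\qquad\hat\gamma=((S,u_i))_i$$
is conjugate to the target, and so has behavior $S$.

Apply steps 1–4 of §4.5, answering further multiplicity queries from this representation. No counterexample exists, so these steps produce an NFA. On exceptional targets the computation is cut off at the same polynomial bound. □

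For two letters, the query length is optimal up to $O(\log\log n)$. The nonexceptional automata above are minimal modulo $2$, so two with the same behavior are conjugate modulo $2$. At most $2^{n^2}$ of them therefore share a behavior, and any half of all $2^{2n^2+2n}$ automata exhibit at least $2^{n^2}$ behaviors. The answers on all strings of length at most $\ell$ contain only $O(2^\ell\ell\log n)$ bits. Thus $\ell\ge2\log_2n-O(\log\log n)$ is necessary.

## 6. PAC-learnability and open problems.

Angluin's simulation of equivalence queries by random examples [1] returns one of the submitted hypotheses. Since all our hypotheses are NFAs, Theorem 4.4 has the following consequence.

COROLLARY 6.1. *Every rapidly mixing family of NFAs is properly PAC-learnable in polynomial time with multiplicity queries. This holds under any distribution on strings of a given maximum length, with an error counted whenever the number of accepting paths is wrong.*

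This supplies, for almost all NFAs and for random perturbations of arbitrary ones, the proper learnability that was missing in [4].

The result concerns behaviors rather than languages. A mixing automaton accepts every sufficiently long string, and it is the exact counts that carry the information. We have made no attempt to reduce the degree of the polynomials, which is large.

Three questions remain. The first is whether the exponential dependence on $\tau$ is necessary. The second concerns independent edges with constant expected degree, where the matrices have zero rows and Definition 2.2 does not apply. Finally, our NFA is larger than the target. We do not know whether almost every NFA over two letters is determined up to isomorphism by its behavior among NFAs of the same size, or whether its transition graph can be recovered in polynomial time.
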